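# OPTIMAL SPEED AND ASYMPTOTIC EFFICIENCY OF TRANSFORMED ROBBINS–MONRO PROCEDURES WITH SYMMETRIC LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the procedure

$$X_{n+1}=X_n-h_n(Y_n),\qquad Y_n=f(X_n)+V_n, \tag{1}$$

for approximating the root $\theta$ of $f:R^d\to R^d$. The transformations $h_n$ are nonrandom. The errors $V_n$ are independent, with a known symmetric log-concave density $g$ whose Fisher information may be infinite. We compare (1), which retains only $X_n$, with procedures that may use all the observations.

Let $\omega_n$ be the volume radius of the set of shifts that move $g$ by Bhattacharyya distance at most $d/n$. For $f(x)=x-\theta$, no procedure has a confidence set of fixed shape and level $1/2$ with volume radius below $\omega_n/120$. Procedure (1), with the scores of suitably smoothed versions of $g$, gives for large $n$ ellipsoids of level $0.9$ with volume radius at most $C\omega_n$. The constant $C$ depends on neither $g$ nor $d$. The optimal order is also attained when $f$ is the unknown gradient of a smooth strongly convex function, provided $g$ has an irreducible group of orthogonal symmetries. This always holds for $d=1$. The constant then depends on the condition number.

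For $d=1$ and $f(x)=x-\theta$ we determine when nothing at all is lost. Some procedure (1) is asymptotically equivalent to the Pitman estimator if and only if $g$ is continuous and its score belongs to the domain of attraction of the normal law. Thus an efficient procedure exists for triangular errors, and none exists for uniform errors.

## CHAPTER 1. INTRODUCTION AND SUMMARY

Let $f:R^d\to R^d$ have an unknown root $\theta$. We study procedures of the form

$$X_{n+1}=X_n-h_n(Y_n),\qquad Y_n=f(X_n)+V_n,\qquad n=1,2,\dots, \tag{1.1}$$

where $X_1$ and the Borel transformations $h_n$ are nonrandom, and the errors $V_n$ are independent with density $g$. Linear $h_n$ give the procedure of Robbins and Monro (1951).

For $d=1$, Abdelhamid (1971) and, independently, Anbar (1973) showed that the best choice of the form $h_n=h/n$ is a multiple of the score $-g'/g$. With this choice the recursion attains the Cramér–Rao bound, although it discards each observation after one use. Fabian (1973) obtained the same efficiency without knowledge of $g$, and Polyak and Tsypkin (1980) treated several dimensions.

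These results require finite Fisher information. For uniform and triangular errors, Abdelhamid (1971, §5.16–5.18) gave transformations that make the asymptotic variance of $n^{1/2}(X_n-\theta)$ arbitrarily small, none of them being optimal. Two questions remain. How fast can (1.1) converge? And is it still as good as a procedure that keeps all its data?

We treat these questions for known symmetric log-concave $g$. Put

$$B(u)=-\log\int\sqrt{g(v)g(v-u)}\,dv,\qquad K_n=\{u:\ nB(u)\le d\},$$

and let $\omega_n$ be the volume radius of $K_n$, that is, the radius of the ball with the same volume.

First let $f(x)=x-\theta$. Theorem 2.4 shows that no procedure can concentrate its error on a set of volume radius much less than $\omega_n$. Theorem 4.2 shows that (1.1) reaches this order for large $n$, outside an event of arbitrarily small probability. The two bounds differ by a numerical factor, the same for every symmetric log-concave $g$ and every dimension. For fixed $d$, the order is optimal in all directions simultaneously (Corollary 4.3).

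Theorem 4.2 also covers the case in which $f$ is the unknown gradient of a smooth strongly convex function. There we require $g$ to have an irreducible group of orthogonal symmetries, and the factor depends on the condition number.

Chapter 5 deals with exact efficiency for $d=1$. When $f(x)=x-\theta$, a procedure (1.1) asymptotically equivalent to the Pitman estimator exists if and only if a truncated Fisher information of $g$ is slowly varying (Theorem 5.4). In that case a truncated score is efficient, and it gives the corresponding normal limit for nonlinear $f$ that lie in a sector and have known slope at $\theta$. In the opposite case every sequence $h_n$ fails.

The closest work on these rates concerns nonrecursive location estimators. Hellinger rates go back to Le Cam (1973). For $d=1$, Compton and Valiant (2025) attain the two-point rate up to logarithms, and Wang and Gao (2026) attain it up to constants. Both use the whole sample, and neither needs to know $g$. Normal limits for likelihood estimators with densities like the triangular are due to Woodroofe (1972) and Ibragimov and Has'minskii (1981).

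The score of a Gaussian smoothing of $g$, with a recursively updated covariance, was proposed by Masreliez (1975) as an approximate filter. The procedure of Chapter 4 is a damped variant of that idea. Gupta, Lee and Price (2023) analyze a nonrecursive estimator based on the smoothed score, for general $g$ in $R^d$. Their smoothing radius must be at least of order $n^{-1/4}$, which loses a power of $n$ for uniform errors. We smooth at the scale of the estimation error itself. Lemma 3.2 makes this possible by replacing the Taylor expansion of the mean score with a convexity inequality.

The numerical constant in Theorem 4.2 is very large, and the time from which the bound holds depends on $g$. Unknown $g$ and the Kiefer–Wolfowitz situation are not treated.

## CHAPTER 2. A LOWER BOUND FOR ARBITRARY PROCEDURES

**2.1 Basic Assumptions and Notations:**

Throughout, $V,V_1,V_2,\dots$ are independent with density $g=e^{-\rho}$ on $R^d$, where $\rho$ is even and convex with values in $(-\infty,\infty]$. Such a density is bounded and decays exponentially. $Z$ is an independent standard normal vector. We write $|v|$ for the Euclidean norm, $|S|$ for the volume of a set, and $\|A\|$ for the operator norm.

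We use repeatedly the theorem of Prékopa (1973): integrating a log-concave function over some of its variables gives a log-concave function. It shows that $B$ is convex. Also $B$ is even, vanishes and is continuous at $0$, and tends to infinity with $|u|$. So $K_r$, defined for every real $r>0$, is a symmetric convex body, and

$$(r/n)K_r\subset K_n\subset K_r,\qquad (r/n)\,\omega_r\le\omega_n\le\omega_r\qquad(0<r\le n). \tag{2.1.1}$$

The Hellinger distance of two densities is $(\frac12\int(\sqrt p-\sqrt q)^2)^{1/2}$. For $g$ and its shift by $u$ it equals $H(u)=(1-e^{-B(u)})^{1/2}$, and $H$ is subadditive. If $p,q$ are the densities of samples of size $n$ from $g$ and from this shift, Le Cam's inequalities give

$$\int\min(p,q)\ge\tfrac12e^{-2nB(u)},\qquad \tfrac12\int|p-q|\le\sqrt{2n}\,H(u). \tag{2.1.2}$$

$E_n$ denotes conditional expectation given $V_1,\dots,V_{n-1}$. We also use the theorem of Robbins and Siegmund (1971): if nonnegative adapted variables satisfy $E_nW_{n+1}\le W_n-\alpha_n+\beta_n$ and $\sum\beta_n<\infty$, then a.s. $W_n$ converges and $\sum\alpha_n<\infty$.

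**2.2 The Straight Line Situation:**

Here $f(x)=x-\theta$, with $\theta\in R^d$ arbitrary. A known invertible slope matrix is reduced to this case by a change of variables. We put $\mu=L=\kappa=1$.

**2.3 The Gradient Situation:**

Here $f=\nabla U$, where $U$ is $\mu$-strongly convex with minimum at $\theta$, $f$ is $L$-Lipschitz, and $|X_1-\theta|\le R$. Only $\mu,L,R$ and $g$ are known, and $\kappa=L/\mu$.

We assume in addition that $g$ is invariant under a group of orthogonal matrices having no invariant subspace other than $\{0\}$ and $R^d$. This holds for $d=1$, for identically distributed independent coordinates, and for uniform distributions on $\ell_p$ balls.

**2.4 Theorem:**

*In the straight line situation, let $T$ be the output of any procedure that takes $n$ observations at sequentially chosen points, possibly with randomization. Then for every Borel set $S$,*

$$\inf_\theta P_\theta(T-\theta\in S)\le 60^d\,|S|/|K_n|. \tag{2.4.1}$$

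*With $240$ in place of $60$, the infimum may be restricted to any ball whose squared radius is at least $2E|V|^2/n$.*

**Proof:**

The variables $X_k-Y_k=\theta-V_k$ form a sample from $g(\cdot-\theta)$, and $T$ is a randomized function of them. Let $v$ be the first of them, and let $y=(y_2,\dots,y_n)$ be the differences between the others and the first. The joint density is $p(y,v-\theta)$, where

$$p(y,v)=g(v)\prod_{k\ge2}g(v+y_k)$$

is log-concave. Put $M=\int\operatorname{ess\,sup}_vp(y,v)\,dy$.

Integrate $P_\theta(T-\theta\in S)$ over $\theta\in[-a,a]^d$. On the event $V_1\in[-b,b]^d$ we have $v\in[-a-b,a+b]^d$. Integrating first in $\theta$, we see that this event contributes at most $(2a+2b)^d|S|M$. Divide by $(2a)^d$, and let first $a$ and then $b$ tend to infinity. It follows that the left side of (2.4.1) is at most $|S|M$.

To bound $M$, let $q(y,z)=|\{v:p(y,v)>e^{-z}\}|^{1/d}$, and let $\nu$ be the measure $e^{-z}dy\,dz$. Then $\nu(q>0)=M$ and $\int q^d\,d\nu=1$. By (2.1.2),

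$$\int q^{2d}d\nu=\iiint\min\big(p(y,v),p(y,v-u)\big)\,dy\,dv\,du\ge\tfrac12e^{-2d}|K_n|. \tag{2.4.2}$$

We compare these three moments by the method of Berwald (1947) and Borell (1973). By the Brunn–Minkowski inequality, the set $\{(y,z,t):q(y,z)>t>0\}$ is convex. Hence $F(t)=\nu(q>t)$ is log-concave on $(0,\infty)$. It is finite and positive near $0$, so $M=F(0+)<\infty$.

Choose $\lambda$ with $M\lambda^dd!=1$. Then $\int_0^\infty t^{d-1}(F(t)-Me^{-t/\lambda})\,dt=0$. By log-concavity, the difference in parentheses is nonnegative up to some $t_0$ and nonpositive afterwards. Multiplying the integrand by $t^d-t_0^d$, we obtain

$$\int q^{2d}d\nu\le M\lambda^{2d}(2d)!\le4^d/M.$$

With (2.4.2) this gives $M\le2(4e^2)^d/|K_n|\le60^d/|K_n|$.

For the last assertion, take $n$ preliminary observations. Translate the procedure so that the ball is centered at the mean of the preliminary values $X_k-Y_k$. The translated ball contains $\theta$ with probability at least $1/2$. Now apply (2.4.1) with $2n$ observations, and use $|K_{2n}|\ge2^{-d}|K_n|$. Q.E.D.

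**2.5 Remark:**

A set $S$ with $P_\theta(T-\theta\in S)\ge1/2$ for all $\theta$ therefore has volume radius at least $\omega_n/120$.

The gradient situation includes the functions $f(x)=\mu(x-\theta)$. So in that situation, for large $n$, no procedure can guarantee $|T-\theta|\le\omega_n/(480\mu)$ at any confidence level above $1/2$.

## CHAPTER 3. SMOOTHED SCORE TRANSFORMATIONS

**3.1 Definition:**

For a positive definite matrix $A$, let $V_A=V+A^{1/2}Z$ have density $g_A=e^{-\rho_A}$. The function $\rho_A$ is smooth, even and convex. Since

$$\nabla^2\rho_A(y)=A^{-1}-A^{-1}\operatorname{Cov}(V\mid V_A=y)A^{-1},$$

we have $0\preceq\nabla^2\rho_A\preceq A^{-1}$. Thus $\nabla\rho_A$ grows at most linearly, which justifies the integrations by parts below. Put

$$I(A)=E\big[\nabla\rho_A(V_A)\nabla\rho_A(V_A)^T\big]=E\nabla^2\rho_A(V_A),\qquad j(A)=\operatorname{tr}(AI(A)).$$

Then $0\prec I(A)\preceq A^{-1}$. The matrix $I(A)$ decreases when $A$ increases, because the score of an independent sum is a conditional expectation of the score of a summand.

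The function $t\mapsto j(t\,\mathrm{Id})$ is nondecreasing. This follows from the bound on the Hessian and the standard identity (cf. Villani (2000))

$$\frac{d}{dt}\operatorname{tr}I(t\,\mathrm{Id})=-E\operatorname{tr}\big[(\nabla^2\rho_{t\mathrm{Id}}(V_{t\mathrm{Id}}))^2\big].$$

Our transformation and its drift are

$$\varphi_A(y)=E\nabla\rho_A(y+A^{1/2}Z),\qquad D_A(s)=s^TE\varphi_A(V+s)=s^TE\nabla\rho_A(V_A+s).$$

Finally let $m=\sup_{u\ne0}|u|^{-1}\int|g(v+u)-g(v)|\,dv$. This is finite, because $g$ is unimodal on each line and decays exponentially. Convolution does not increase the integral, so $E|s^T\nabla\rho_A(V_A)|\le m|s|$ for all $A$ and $s$.

**3.2 Lemma:**

*For all $A$ and $s$,*

(i) $\displaystyle D_A(s)\ge\frac{s^TI(A)s}{4(1+m|s|)}$;

(ii) $E\big[\varphi_A(V+s)^TA\,\varphi_A(V+s)\big]\le2j(A)+2D_A(s)$;

(iii) $\|I(A)\|\le2m\|A^{-1}\|^{1/2}$.

**Proof:**

Put $\eta=s^T\nabla\rho_A(V_A)$ and $\Lambda_w=\rho_A(V_A+ws)-\rho_A(V_A)$.

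(i) For $a\ge0$ consider

$$F_a(w)=\int\min\big(g_A(z),\,e^{aw}g_A(z+ws)\big)\,dz=Ee^{-(\Lambda_w-aw)_+}.$$

The integrand is log-concave in $(z,w)$, so $F_a$ is log-concave. We have $F_a(0)=1$, and by dominated convergence $F_a'(0+)=-E(\eta-a)_+$. Therefore

$$1-F_a(1)\ge1-e^{-E(\eta-a)_+}\ge\frac{E(\eta-a)_+}{1+m|s|}.$$

Integrate over $a\ge0$. Since $\eta$ is symmetric, the numerator on the right integrates to $s^TI(A)s/4$. The left side integrates to

$$E\big[\Lambda_1-1+e^{-\Lambda_1};\ \Lambda_1>0\big]\le E\big[\Lambda_1-1+e^{-\Lambda_1}\big]=E\Lambda_1 .$$

By convexity, $E\Lambda_1\le D_A(s)$.

(ii) The increment $\delta=\nabla\rho_A(V_A+s)-\nabla\rho_A(V_A)$ equals $Ws$ for a random matrix $W$ with $0\preceq W\preceq A^{-1}$. Hence $\delta^TA\delta\le s^T\delta$, and $Es^T\delta=D_A(s)$. By Jensen's inequality, the left side of (ii) is at most

$$E\big|A^{1/2}(\nabla\rho_A(V_A)+\delta)\big|^2\le2j(A)+2D_A(s).$$

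(iii) Let $|s|=1$. Integration by parts gives $E\eta^4\le3\|A^{-1}\|E\eta^2$. Combine this with Hölder's inequality $(E\eta^2)^3\le(E|\eta|)^2E\eta^4$. Q.E.D.

The next lemma shows that smoothing cannot hide much information: if the smoothed information is small, then the body $K_r$ of the unsmoothed density is large.

**3.3 Lemma:**

*If $r\ge d$ and $j(A)<10^{-7}d/r$, then $\omega_r^2\ge d(\det A)^{1/d}$.*

**Proof:**

After a linear change of variables we may take $A=\mathrm{Id}$. Let $\beta=d/r\le1$, and let $\|\cdot\|_K$ be the norm with unit ball $K_r$. Using the convexity of $B$ inside $K_r$ and the subadditivity of $H$ outside, we have

$$H^2(u)\le\beta\big(\|u\|_K+4\|u\|_K^2\big). \tag{3.3.1}$$

Also $H^2(u)\ge\beta/2$ whenever $\|u\|_K>1$.

Define $\sigma$ by $E\|\sigma Z\|_K=2$. The Lipschitz constant of a norm is at most $\sqrt{\pi/2}$ times its Gaussian mean. So the Gaussian Poincaré inequality gives $E\|\sigma Z\|_K^2\le4(1+\pi/2)<11$. By the Paley–Zygmund inequality, $P(\|\sigma Z\|_K>1)\ge1/11$. Hence $EH^2(\sigma Z)\ge\beta/22$.

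Let $t=10^{-6}\sigma^2$, and let $\delta$ be the Hellinger distance between $g$ and $g_{t\mathrm{Id}}$. The squared Hellinger distance is convex, so (3.3.1) gives

$$\delta^2\le EH^2(\sqrt t\,Z)\le0.0021\beta.$$

The squared distance between $g_{t\mathrm{Id}}$ and its shift by $u$ is at most $u^TI(t\,\mathrm{Id})u/8$. By the triangle inequality,

$$H^2(u)\le8\delta^2+\tfrac14u^TI(t\,\mathrm{Id})u .$$

Put $u=\sigma Z$ and take expectations. We get $\sigma^2\operatorname{tr}I(t\,\mathrm{Id})\ge\beta/10$, so that

$$j(t\,\mathrm{Id})\ge10^{-7}\beta>j(\mathrm{Id}).$$

By the monotonicity in §3.1, $t>1$, and thus $\sigma>1000$. Polar coordinates and Jensen's inequality now give

$$\omega_r\ge E|Z|/E\|Z\|_K=\sigma E|Z|/2\ge\sqrt d .\qquad\text{Q.E.D.}$$

## CHAPTER 4. OPTIMAL SPEED OF THE MODIFIED PROCEDURES

**4.1 The Procedure:**

Let $c=1/(100\kappa)$, let $0<\tau\le1$, and let $N$ be an integer. For $n<N$ use the linear transformations $h_n(y)=y/[\mu(n-1+\kappa^2)]$. For $n\ge N$ use

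$$h_n(y)=\frac1{2L}A_n\varphi_{A_n}(y),\qquad A_N=\tau\,\mathrm{Id},\qquad A_{n+1}^{-1}=A_n^{-1}+c\,I(A_n). \tag{4.1.1}$$

The matrices $A_n$ do not depend on the observations. In the gradient situation, $I(t\,\mathrm{Id})$ commutes with the symmetry group of $g$ and is therefore a scalar matrix. So in that situation every $A_n$ is scalar.

**4.2 Theorem:**

*There is a numerical constant $C$ with the following property. Given $\delta\in(0,1)$, one can choose $\tau$, $N$ and $n_0$, depending only on $\delta$ and the known quantities, so that for every admissible $f$ there is an event $\Omega_0$ with $P(\Omega_0)\ge1-\delta$ for which the following holds when $n\ge n_0$.*

(a) *In the straight line situation, the matrix $\Gamma_n=E[(X_n-\theta)(X_n-\theta)^T;\Omega_0]$ does not depend on $\theta$, and*

$$d\,(\det\Gamma_n)^{1/d}\le C\omega_n^2 .$$

(b) *In the gradient situation,*

$$E\big[|X_n-\theta|^2;\Omega_0\big]\le C\kappa^2\,\omega_n^2/\mu^2 .$$

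**Proof:**

In case (a), put $Q(x,M)=(x-\theta)^TM(x-\theta)$ for positive definite $M$. In case (b) only scalar matrices occur, and we put $Q(x,t\,\mathrm{Id})=2Lt\,(U(x)-U(\theta))$. In both cases $Q$ is linear in $M$, and with $s=f(x)$,

$$s^TMs\le Q(x,M)\le\kappa\,s^TMs, \tag{4.2.1}$$

$$Q(x-v/L,M)\le Q(x,M)-2s^TMv+v^TMv. \tag{4.2.2}$$

For $n\ge N$ write

$$s_n=f(X_n),\quad Q_n=Q(X_n,A_n^{-1}),\quad I_n=I(A_n),\quad j_n=j(A_n),\quad D_n=D_{A_n}(s_n),$$

and let $l_n=d^{-1}\log\det A_n^{-1}$. The sequence $l_n$ is nonnegative and increasing. The eigenvalues of $cA_nI_n$ lie in $[0,1]$, so

$$j_n\le(2d/c)(l_{n+1}-l_n). \tag{4.2.3}$$

Let $\lambda\le1$ be the smallest eigenvalue of $I(\mathrm{Id})$. Then $I_n\succeq\lambda\,\mathrm{Id}$.

*Step 1: the choice of $N$.* The gain $a$ of a linear step is at most $\mu/L^2$. Hence, for $n<N$,

$$E|X_{n+1}-\theta|^2\le(1-\mu a)E|X_n-\theta|^2+a^2E|V|^2 .$$

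So $E|X_N-\theta|^2\to0$ as $N\to\infty$, uniformly in $f$. In case (a) we have $X_2-\theta=-V_1$, and no later error depends on $\theta$.

Given $\tau$, choose $N\ge1/(c\lambda\tau)\ge100$ so large that $EQ_N\le1$. Since $I_n$ increases with $n$,

$$c\lambda(n-N)\,\mathrm{Id}\preceq A_n^{-1}\preceq cn\,I_n. \tag{4.2.4}$$

*Step 2: one step of the recursion.* Apply (4.2.2) with $v=\frac12A_n\varphi_{A_n}(Y_n)$. Lemma 3.2(ii) gives $E_n[v^TA_n^{-1}v]\le\frac12(j_n+D_n)$. Therefore

$$E_nQ(X_{n+1},A_n^{-1})\le Q_n-\tfrac12D_n+\tfrac12j_n. \tag{4.2.5}$$

Similarly, using $2|s^TI_nv|\le s^TI_ns+v^TI_nv$ and $I_n\preceq A_n^{-1}$,

$$E_nQ(X_{n+1},I_n)\le2\kappa\,s_n^TI_ns_n+j_n+D_n .$$

Adding $c$ times this inequality to (4.2.5), we obtain

$$E_nQ_{n+1}\le Q_n+j_n-0.49D_n+0.02\,s_n^TI_ns_n .$$

If $m|s_n|\le1$, Lemma 3.2(i) gives $D_n\ge s_n^TI_ns_n/8$. By (4.2.1) and (4.2.4), $s_n^TI_ns_n\ge100\,Q_n/n$. Thus

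$$E_nQ_{n+1}\le(1-4/n)Q_n+j_n\qquad\text{if }m|s_n|\le1. \tag{4.2.6}$$

*Step 3: the choice of $\tau$.* Let $\nu$ be the first $n\ge N$ with $m|s_n|>1$, and let $\Omega_0=\{\nu=\infty\}$. The numbers $w_n=\|A_n\|$ decrease, and $|s_n|^2\le w_nQ_n$.

Suppose that $w_k>w$, where $0<w<\tau$. Then $k-N<1/(c\lambda w)$ by (4.2.4). By Lemma 3.2(iii), $\|A_n^{-1}\|^{1/2}$ grows by at most $m$ at each step. So $e^{l_{k+1}/2}\le C_1/w$, where $C_1=1+m+m/(c\lambda)$. It follows from (4.2.3) that

$$\sum_{k\ge N}w_kj_k=\int_0^\tau\sum_{k:\,w_k>w}j_k\,dw\le\frac{4d}c\int_0^\tau\log\frac{C_1}w\,dw. \tag{4.2.7}$$

By (4.2.6), the sequence $w_nQ_n+\sum_{k\ge n}w_kj_k$, stopped at $\nu$, is a nonnegative supermartingale. Hence

$$P(\nu<\infty)\le m^2\Big(\tau+\sum_{k\ge N}w_kj_k\Big).$$

By (4.2.7) this tends to $0$ with $\tau$, uniformly in $N$. Choose $\tau$ so that it is at most $\delta$.

*Step 4: comparison with $\omega_n$.* Put $u_n=E[Q_n;\nu\ge n]$. Then $u_{n+1}\le(1-4/n)u_n+j_n$, and so

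$$u_n\le1+\sum_{k=N}^{n-1}\Big(\frac{k+1}n\Big)^4j_k\le1+\frac{4d}c\sum_{k=N}^{n-1}\Big(\frac kn\Big)^4(l_{k+1}-l_k).$$

Let $p$ minimize $l_k-3\log k$ over $N\le k\le n$, and put $z=l_n-l_p-3\log(n/p)\ge0$. For all these $k$ we have $l_n-l_k\le z+3\log(n/k)$. Writing $(k/n)^4=\int_0^{k/n}4x^3dx$, we see that the last sum is at most

$$\int_0^14x^3\big(z+3\log(1/x)\big)\,dx=z+\tfrac34 .$$

Hence $u_n\le(5d/c)e^z$, that is,

$$u_ne^{-l_n}\le\frac{5d}c\,e^{-l_p}\Big(\frac pn\Big)^3. \tag{4.2.8}$$

Put $N'=\max(N,10^8d/c)+1$.

Suppose first that $p\ge N'$. Let $k=p-1$ and $r=10^{-8}ck\ge d$. The minimality of $p$ gives $l_p-l_k\le3/k$. So by (4.2.3),

$$j_k\le6d/(ck)<10^{-7}d/r .$$

Lemma 3.3 and (2.1.1) now give

$$de^{-l_p}\le de^{-l_k}\le\omega_r^2\le(n/r)^2\omega_n^2 .$$

Thus (4.2.8) is at most $(5/c)(p/r)^2\omega_n^2\le C\kappa^3\omega_n^2$, with $C$ numerical.

If instead $p<N'$, then (4.2.8) is at most $(5d/c)(N'/n)^3$. Since $\omega_n\ge\omega_1/n$, this is also at most $C\kappa^3\omega_n^2$ from some $n_0$ on.

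In case (a), the inequality between the arithmetic and geometric means gives

$$d(\det\Gamma_n)^{1/d}\le e^{-l_n}\operatorname{tr}(A_n^{-1}\Gamma_n)\le u_ne^{-l_n}.$$

In case (b), we have $Q_ne^{-l_n}=2L(U(X_n)-U(\theta))\ge\kappa\mu^2|X_n-\theta|^2$. Both assertions follow. Q.E.D.

**4.3 Corollary:**

*In the straight line situation there are a procedure (1.1) and nonrandom ellipsoids $\mathcal E_n$ such that, for large $n$:*

(i) *$P_\theta(X_n-\theta\in\mathcal E_n)\ge0.9$ for all $\theta$, and the volume radius of $\mathcal E_n$ is at most a numerical constant times $\omega_n$.*

(ii) *If any procedure with $n$ observations satisfies $P_\theta(T-\theta\in S)\ge0.9$ for all $\theta$, with $S$ symmetric and convex, then $\mathcal E_n\subset C_dS$. Here $C_d$ depends only on $d$.*

**Proof:**

Take $\delta=1/20$. The matrix $\Gamma_n$ is nonsingular by Theorem 2.4. Part (i) follows from Markov's inequality with $\mathcal E_n=\{u:u^T\Gamma_n^{-1}u\le20d\}$.

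Let $K'=K_n/(20d)$ and $u\in2K'$. Then $nB(u)\le0.1$, so the first integral in (2.1.2) exceeds $0.4$. Hence $S$ and $S+u$ cannot be disjoint, and $u\in2S$. Thus $K'\subset S$, and in the same way $K'\subset\mathcal E_n$.

If $u$ has norm $t$ with respect to $K'$, the convex hull of $K'$ and $\pm u$ has volume at least $t|K'|/d$. Therefore $\mathcal E_n\subset d\,(|\mathcal E_n|/|K'|)\,K'$. By (i), this factor is bounded in terms of $d$. Q.E.D.

**4.4 Remark:**

In the gradient situation, $X_n\to\theta$ almost surely. Indeed $A_n=w_n\mathrm{Id}$, and Lemma 3.2(i) with (4.2.4) gives

$$w_nD_n\ge\frac{|s_n|^2}{4cn(1+m|s_n|)}.$$

Multiply (4.2.5) by $w_n$, and apply (4.2.7) and the Robbins–Siegmund theorem.

## CHAPTER 5. ASYMPTOTICALLY EFFICIENT TRANSFORMATIONS

**5.1 The Truncated Score:**

In this chapter $d=1$, and $g$ is taken to be continuous on its closed support. For $y\ge0$, let $\psi(y)$ be the right derivative of $\rho$. We put $\psi=\infty$ at and beyond the right end of the support. Define

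$$y_a=\inf\{y\ge0:\psi(y)\ge a\},\qquad\gamma(a)=g(y_a),\qquad J(x)=2\int_0^x\gamma(a)\,da,$$

with $g(\infty)=0$. We call $J$ the truncated information. It is positive and concave, and $J(\infty)$ is the Fisher information.

Since $J(x)-J(x/2)\ge x\gamma(x)$ and $J'=2\gamma$ almost everywhere,

$$J\text{ is slowly varying}\iff x\gamma(x)/J(x)\to0\quad(x\to\infty). \tag{5.1.1}$$

Let $b_n$ be the positive solution of $b_n^2=nJ(b_n)$.

The truncated score is $\psi_x(y)=\operatorname{sign}(y)\min(\psi(|y|),x)$, and we put $\Psi_x(s)=E\psi_x(V+s)$. Both functions are odd and nondecreasing. From $\psi_x(y)=\operatorname{sign}(y)\int_0^x1\{|y|\ge y_a\}\,da$ we get

$$\Psi_x(s)=\int_0^s\int_0^x\big[g(y_a-w)+g(y_a+w)\big]\,da\,dw. \tag{5.1.2}$$

Let $b\le\infty$ be the right end of the support. Then $\gamma(a)=g(b)+\int_{y_a}^b\psi g$, and hence

$$J(x)-2x\gamma(x)\le E\psi_x^2(V)\le J(x),\qquad P(V\ge y_x)\le\gamma(x)/x. \tag{5.1.3}$$

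Since $\psi_x$ is monotone and bounded by $x$,

$$E[\psi_x(V+s)-\psi_x(V)]^2\le2x|\Psi_x(s)|,\qquad E\psi_x^2(V+s)\le J(x)+2x|\Psi_x(s)|. \tag{5.1.4}$$

**5.2 Lemma:**

*For small $u>0$,*

$$u^2J(1/u)/160\le H^2(u)\le2u^2J(1/u).$$

*Consequently $\omega_n\asymp1/b_n$.*

**Proof:**

Let $x=1/u$ and $J=J(x)$. Write $\sqrt g$ as the sum of $\min(\sqrt g,\sqrt{\gamma(x)})$ and $(\sqrt g-\sqrt{\gamma(x)})_+$.

The first term is unimodal. So its squared $L^2$ distance from its shift by $u$ is at most $2u\gamma(x)\le u^2J$. The second term is absolutely continuous, and its squared derivative has integral at most $J/4$. Hence $\sqrt2H(u)\le\frac32u\sqrt J$.

If $g(u)\ge g(0)/2$, then (5.1.2) gives $\Psi_x(u)\ge uJ/4$. By the Schwarz inequality and (5.1.4),

$$\Psi_x^2(u)\le8H^2(u)\big(J+x\Psi_x(u)\big).$$

This gives the lower bound.

The last assertion follows because $H^2(\omega_n)\sim1/n$ and $uJ(1/u)$ is nondecreasing. Q.E.D.

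**5.3 Definition:**

In the straight line situation put

$$\ell(u)=\sum_{k=1}^n[\rho(V_k+u)-\rho(V_k)].$$

The Pitman estimator $T_n$ is the posterior mean of $\theta$ under Lebesgue measure. Thus $T_n-\theta$ is the mean of the density $\pi$ proportional to $e^{-\ell}$. It is the best equivariant estimator for squared error, and it is minimax (Girshick and Savage (1951)).

We call a procedure (1.1) *efficient at* $\theta$ if $(X_{n+1}-T_n)/\omega_n\to0$ in probability.

To see that $\omega_n$ is the right scale, note the following elementary fact, where slopes are taken on the set on which $\ell$ is finite:

$$\text{if }\ell'\ge1/a\text{ on }(t,\infty)\text{ and }\ell'\le-1/a\text{ on }(-\infty,-t),\text{ then }|T_n-\theta|\le t+a. \tag{5.3.1}$$

For $\lambda>1$ we have $Ee^{-\ell(\pm\lambda\omega_n)/2}=e^{-nB(\lambda\omega_n)}\le e^{-\lambda}$. If $\ell(\pm\lambda\omega_n)\ge1$, then (5.3.1) applies with $a=t=\lambda\omega_n$. So $P(|T_n-\theta|>2\lambda\omega_n)\le2e^{1/2-\lambda}$. Together with Theorem 2.4, this gives

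$$P(T_n-\theta\in S)\le30|S|/\omega_n,\qquad E(T_n-\theta)^2\asymp\omega_n^2. \tag{5.3.2}$$

If $h_1$ is the identity, then $X_{n+1}$ is equivariant, and its risk exceeds that of $T_n$ by exactly $E(X_{n+1}-T_n)^2$. So such a procedure is efficient whenever the ratio of the two risks tends to $1$.

**5.4 Theorem:**

*Consider the straight line situation with $d=1$. If $J$ is slowly varying, some procedure (1.1) is efficient at every $\theta$. If $J$ is not slowly varying, no procedure (1.1) is efficient at any $\theta$.*

The first assertion is contained in Theorem 5.6, and the second is proved in §5.7.

**5.5 Lemma:**

*For $s\ge0$ we have $\Psi_x(s)\le se^{xs}J(x)$. If $J$ is slowly varying, then*

$$\liminf_{x\to\infty,\ s\downarrow0}\frac{\Psi_x(s)}{sJ(x)}\ge1,$$

*with no restriction on the product $xs$.*

**Proof:**

The first assertion follows from (5.1.2) and $g(y_a\pm w)\le e^{aw}\gamma(a)$.

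For the second, fix $\epsilon\in(0,\frac12)$. Let $w>0$ be so small that $g(w)\ge(1-\epsilon)g(0)$. Then

$$g(y')\ge(1-\epsilon)g(y)\qquad\text{whenever }y\ge0\text{ and }-w\le y'\le y .$$

Put $a_0=\epsilon/w$, $a_1=1/w$ and $x_0=\min(x,a_0)$. Let $q$ be the supremum of $a\gamma(a)$ over $x_0\le a\le x$. Call $a\le x$ bad if

$$g(y_a-w)+g(y_a+w)<2(1-\epsilon)\gamma(a).$$

We bound the integral of $\gamma$ over the bad values in three ranges.

If $a\le a_0$ is bad, then $y_a+w>y_{a_0}$, since otherwise $g(y_a+w)\ge e^{-\epsilon}\gamma(a)$. Hence $\gamma(a)\le e^\epsilon\gamma(a_0)\le2\gamma(x_0)$. These values contribute at most $2q$.

The range $a_0<a\le a_1$ contributes at most $q\log(1/\epsilon)$.

If $a>a_1$ is bad, then $y_a-w<y_{a_1}$, since otherwise $g(y_a-w)\ge e\gamma(a)$. Hence $g(y_a-w)\ge(1-\epsilon)\gamma(a_1)$. It follows that $\gamma(a_1)<2\gamma(a)$, and so $a<2q/\gamma(a_1)$. These values contribute at most $2q$.

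The inner integral in (5.1.2) is therefore at least

$$(1-\epsilon)J(x)-2q\big(4+\log(1/\epsilon)\big).$$

By (5.1.1), $q/J(x)\to0$ as $x\to\infty$ and $w\to0$. Q.E.D.

Suppose that $J$ is slowly varying. Then $b_n$ is regularly varying with index $1/2$, and there are numbers $x_n\to\infty$ with

$$x_n/b_n\to0,\qquad J(x_n)/J(b_n)\to1,\qquad n\gamma(x_n)/x_n\to0. \tag{5.5.1}$$

Indeed, the last two relations hold for $x_n=\epsilon b_n$ with any fixed $\epsilon$, and we may let $\epsilon$ decrease slowly.

**5.6 Asymptotic Normality Theorem:**

*Let $J$ be slowly varying and let (5.5.1) hold. Let $f$ be a Borel function with $0<\mu\le f(x)/(x-\theta)\le L$ for $x\ne\theta$, and with $f'(\theta)=\alpha$. Then the procedure*

$$X_{n+1}=X_n-\frac{\psi_{x_n}(Y_n)}{\alpha\,n\,J(x_n)} \tag{5.6.1}$$

*converges to $\theta$ a.s., and $\alpha b_n(X_{n+1}-\theta)$ converges in distribution to $N(0,1)$. In the straight line situation it is efficient at every $\theta$.*

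**Proof:**

Write $e_n=X_n-\theta$, $s_n=f(X_n)$, $J_n=J(x_n)$, $\Psi_n=\Psi_{x_n}(s_n)$ and $a_n=1/(\alpha nJ_n)$. Note that $nJ_n\sim b_n^2$ and $a_nx_n^2\to0$.

*Convergence and order.* By (5.1.4),

$$E_ne_{n+1}^2\le e_n^2-2a_n|e_n\Psi_n|+a_n^2\big(J_n+2x_n|\Psi_n|\big).$$

If $|e_n|\ge10a_nx_n$, then $2a_n^2x_n|\Psi_n|\le0.2a_n|e_n\Psi_n|$. Otherwise $x_n|s_n|\le10La_nx_n^2\to0$, and Lemma 5.5 gives $2x_n|\Psi_n|\le J_n$ for large $n$. So for large $n$,

$$E_ne_{n+1}^2\le e_n^2-1.8a_n|e_n\Psi_n|+2a_n^2J_n .$$

The last term is $O(1/(nb_n^2))$, which is summable. By Lemma 5.5 there is $s_0>0$ such that $|\Psi_n|\ge0.8J_n\min(|s_n|,s_0)$ for large $n$. The Robbins–Siegmund theorem now gives $e_n\to0$ a.s.

In a small neighborhood of $\theta$ we have $0.9\alpha|e_n|\le|s_n|\le s_0$. There,

$$E_ne_{n+1}^2\le\Big(1-\frac5{4n}\Big)e_n^2+O\Big(\frac1{nb_n^2}\Big).$$

Let $\nu$ be the first time, from a large fixed index on, at which $X_n$ lies outside this neighborhood. By the a.s. convergence, $P(\nu=\infty)$ can be made arbitrarily close to $1$. Iterating the inequality and using the regular variation of $b_n$, we get $E[e_n^2;\nu\ge n]=O(b_n^{-2})$. Thus $b_ne_n$ is tight. The maximal inequality for nonnegative supermartingales then gives, for each fixed $\zeta\in(0,1)$,

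$$\max_{\zeta n\le k\le n}|e_k|=O_P(1/b_n). \tag{5.6.2}$$

*Expansion.* Put $\Delta_n=b_n^{-1}\sum_{k\le n}\psi_{x_n}(V_k)$. Its summands are bounded by $x_n/b_n\to0$, and its variance tends to $1$ by (5.1.3). So $\Delta_n$ is asymptotically $N(0,1)$.

The variables $\xi_k=\psi_{x_k}(Y_k)-\psi_{x_k}(V_k)-\Psi_k$ are martingale differences, and

$$ke_{k+1}=(k-1)e_k+\Big[e_k-\frac{\Psi_k}{\alpha J_k}\Big]-\frac{\xi_k+\psi_{x_k}(V_k)}{\alpha J_k}.$$

Sum over $\zeta n\le k\le n$ and multiply by $\alpha b_n/n$. In this range $b_n/(nJ_k)\sim1/b_n$ uniformly. There are four contributions.

1. The initial term is $\sqrt\zeta\,(1+o(1))$ times a member of the tight sequence $\alpha b_ke_k$.
2. By (5.6.2) and Lemma 5.5, the brackets are uniformly $o_P(1/b_n)$. They contribute $o_P(1)$.
3. Where $|e_k|\le\lambda/b_n$, with $\lambda$ fixed, (5.1.4) gives $E_k\xi_k^2=o(J_n)$. So the $\xi_k$ contribute $o_P(1)$.
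4. We have $E[\psi_{x_k}(V)-\psi_{x_n}(V)]^2\le|E\psi_{x_k}^2(V)-E\psi_{x_n}^2(V)|=o(J_n)$. So the remaining sum differs from $-\Delta_n$ by a variable with second moment $\zeta+o(1)$.

Letting $\zeta\to0$, we obtain $\alpha b_ne_{n+1}=-\Delta_n+o_P(1)$.

*The Pitman estimator.* Fix $\lambda$. By (5.1.3) and (5.5.1), the probability that $|V_k|+\lambda/b_n\ge y_{x_n}$ for some $k\le n$ is $O(n\gamma(x_n)/x_n)=o(1)$. Outside this event, for $|u|\le\lambda$,

$$\ell(u/b_n)=u\Delta_n+\int_0^u\frac1{b_n}\sum_{k\le n}\big[\psi_{x_n}(V_k+v/b_n)-\psi_{x_n}(V_k)\big]\,dv .$$

By Lemma 5.5 and (5.1.4), the integrand has mean $v+o(1)$ and variance $o(1)$, uniformly in $v$. Thus

$$\ell(u/b_n)=u\Delta_n+u^2/2+o_P(1).$$

By convexity (cf. Hjort and Pollard (1993)), this holds uniformly on compact sets, and the tails of $e^{-\ell(u/b_n)}$ have an exponential bound with probability arbitrarily close to $1$. Hence $b_n(T_n-\theta)=-\Delta_n+o_P(1)$. Efficiency now follows from Lemma 5.2. Q.E.D.

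**5.7 Proof of the Second Assertion of Theorem 5.4:**

The idea is as follows. With probability bounded away from zero, the first $n$ observations determine $\theta$ far more accurately than usual. An efficient procedure must then stand almost still during the next $n$ steps. But (1.1) cannot remember that this has happened, so it also stands still when it ought to move.

Suppose that a procedure is efficient at $\theta$, and take $\theta$ as the origin. By (5.1.1) there are $\epsilon_0\in(0,1)$ and a sequence of values $x\to\infty$ with $x\gamma(x)\ge\epsilon_0J(x)$. All limits below are along this sequence.

Put $r=1/x$ and $n=\lceil x^2/J(x)\rceil$. Then $1/n\le r^2J(x)\le2/n$, and $\omega_n\asymp\omega_{2n}\asymp r$. Lemma 5.2 and (2.1.2) give the following bound.

> (5.7.1) For $\eta\le1$, shifting a sample of size at most $2n$ by at most $\eta r$ changes its law by at most $4\sqrt\eta$ in total variation.

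Below, $C$ denotes constants that do not depend on $n$ or $\eta$.

*Step 1: very informative samples.* Fix $\eta\le1/4$. We construct an event $\mathcal N$, determined by $V_1,\dots,V_n$, such that

$$\liminf P(\mathcal N)>0,\qquad P\big(|T_n|\le3\eta r,\ |T_{2n}|\le3\eta r\ \big|\ \mathcal N\big)\ge1-C\sqrt\eta. \tag{5.7.2}$$

We have $\gamma(x/2)\le J(x)/x\le\gamma(x)/\epsilon_0$. Since $\psi\ge x/2$ beyond $y_{x/2}$, it follows that $y_x-y_{x/2}\le2r\log(1/\epsilon_0)$.

Divide $[x/2,x]$ into $M=\lceil(2/\eta)\log(1/\epsilon_0)\rceil$ equal parts. One of them, say $[a,a']$, satisfies $y_{a'}-y_a\le\eta r$. Let $S=(y_a-\eta r,y_a)$, which lies in $(0,\infty)$ for large $x$. On $S$ we have $\gamma(x)\le g\le e\gamma(x/2)$, so

$$\eta\epsilon_0/n\le P(V\in S)\le6\eta/n .$$

For $v,v'\in S$, consider the convex function $u\mapsto\rho(v+u)+\rho(-v'+u)$. Its slope is at least $a'-a=x/(2M)$ for $u>2\eta r$, and at most $-x/(2M)$ for $u<-2\eta r$.

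Let $k=\lceil4M/\eta\rceil$. Let $\mathcal N$ be the event that exactly $k$ of $V_1,\dots,V_n$ lie in $S$ and exactly $k$ lie in $-S$. Its probability stays bounded away from zero.

Given $\mathcal N$ and the indices of these $2k$ errors, the law of the remaining errors is within $12\eta$, in total variation, of that of a sample from $g$. Let $\ell^\circ$ be their contribution to $\ell$, for either of the sample sizes $n$ and $2n$. On the event $\ell^\circ(u)>1$, the likelihood ratio of the shift $u$ is below $1/e$. So by (5.7.1), with conditional probability at least $1-C\sqrt\eta$, we have $\ell^\circ(\pm\eta r)\le1$ for both sample sizes.

In that case, by convexity, $\ell^\circ$ has slope at least $-x/\eta$ for $u>0$ and at most $x/\eta$ for $u<0$. Adding the $k$ pairs, we see that $\ell$ has slope at least $x/\eta$ for $u>2\eta r$ and at most $-x/\eta$ for $u<-2\eta r$. Now (5.3.1) gives (5.7.2).

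*Step 2: the procedure does not move from $\theta$.* Let $W=(V_{n+1},\dots,V_{2n})$. Write $s+W$ for the vector obtained by adding $s$ to each coordinate. By the form of (1.1), there is a nonrandom Borel function $F_n$ with

$$X_{2n+1}-X_{n+1}=F_n(X_{n+1}+W).$$

By efficiency and (5.7.2), the inequalities

$$|X_{n+1}|\le4\eta r,\qquad|F_n(X_{n+1}+W)|\le8\eta r$$

hold with probability at least $1-C\sqrt\eta-o(1)$, given $\mathcal N$.

The vector $W$ is independent of $V_1,\dots,V_n$. So there is a nonrandom $s$ with $|s|\le4\eta r$ such that

$$P(|F_n(s+W)|\le8\eta r)\ge1-C\sqrt\eta-o(1).$$

By (5.7.1) we may replace $s$ by $0$, at the cost of increasing $C$. Since $\eta$ is arbitrary,

$$F_n(W)=o_P(r). \tag{5.7.3}$$

*Step 3: ordinary samples.* Let $\sigma$ be the standard deviation of the log-concave density $\pi$ of §5.3. There is a numerical $c_0>0$ such that $\pi\le1/\sigma$ everywhere, and $\pi\ge c_0/\sigma$ within distance $c_0\sigma$ of its mean (Lovász and Vempala (2007), Lemma 5.5 and Theorem 5.14).

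The centered density $\pi(T_n+\cdot)$ depends only on the differences $V_i-V_1$. It is the conditional density of $-T_n$ given these differences. Hence, by (5.3.2) and Chebyshev's inequality,

$$E\sigma^2=ET_n^2\le Cr^2,\qquad P(\sigma\le\epsilon r)\le\tfrac43P(|T_n|\le2\epsilon r)\le C\epsilon .$$

Fix $\epsilon$ so small that $P(\epsilon r\le\sigma\le r/\epsilon)\ge1/2$, and put $t=c_0\epsilon r/3$. Let $\mathcal A\subset R^n$ be the set of error samples for which $\sigma\ge\epsilon r$ and $|T_n|\le t$.

The lower bound on $\pi$ shows that $\mathcal A$ has probability at least $c_0^2\epsilon^2/3$. On $\mathcal A$, for $|s|\le2t$,

$$\prod_{i}\frac{g(V_i+s)}{g(V_i)}=\frac{\pi(s)}{\pi(0)}\ge c_0 .$$

Therefore, for every $\eta>0$, (5.7.3) gives

$$\sup_{|s|\le2t}P\big(W\in\mathcal A,\ |F_n(s+W)|>\eta r\big)\le c_0^{-1}P(|F_n(W)|>\eta r)\to0. \tag{5.7.4}$$

*Step 4: the contradiction.* Let $\mathcal B$ be the event that both $(V_1,\dots,V_n)$ and $W$ lie in $\mathcal A$. Its probability stays bounded away from zero.

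By efficiency, $|X_{n+1}|\le2t$ on $\mathcal B$, except with probability $o(1)$. So (5.7.4) and efficiency give, for every $\eta>0$,

$$P(\mathcal B,\ |T_{2n}-T_n|>\eta r)\to0 .$$

Let $T_n'$ be the Pitman estimator computed from the second $n$ observations. Interchanging the two halves of the sample leaves $\mathcal B$ and $T_{2n}$ unchanged. So the last relation also holds with $T_n'$ in place of $T_n$.

Since $T_n$ and $T_n'$ are independent, (5.3.2) gives

$$P(\mathcal B)\le P(|T_n-T_n'|\le2\eta r)+o(1)\le C\eta+o(1).$$

This is impossible for small $\eta$. Q.E.D.

**5.8 Remark:**

$J$ is slowly varying if and only if $g$ is continuous on $R$ and $\rho'(V)$ belongs to the domain of attraction of the normal law.

Indeed, (5.1.1) forces $\gamma(x)\to0$, so $g$ is continuous. With (5.1.3) it also gives

$$x^2P(|\rho'(V)|\ge x)=o\big(E[\rho'(V)^2;\,|\rho'(V)|<x]\big),$$

which is Lévy's criterion.

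Conversely, if $g$ is continuous, then $2\gamma(x)=E[|\rho'(V)|;\,|\rho'(V)|\ge x]$. In the domain of attraction of the normal law, $x$ times this quantity is negligible compared with the truncated second moment (Feller (1971), §XVII.5). This gives (5.1.1).

## CHAPTER 6. SPECIAL CASES

**6.1 Triangular Errors:**

Let $g(v)=(1-|v|)_+$. Then $J(x)=2+2\log x$ for $x\ge1$, and $b_n^2\sim n\log n$. Condition (5.5.1) holds with $x_n=n^{1/2}(\log(n+2))^{1/4}$. Procedure (5.6.1) becomes

$$X_{n+1}=X_n-\frac1{2\alpha n(1+\log x_n)}\cdot\frac{\operatorname{sign}(Y_n)}{\max(1-|Y_n|,\,1/x_n)}.$$

For $f$ as in Theorem 5.6, $\alpha\sqrt{n\log n}\,(X_n-\theta)$ is asymptotically $N(0,1)$. In the straight line situation the procedure is efficient.

**6.2 Uniform Errors:**

For the uniform density on $[-1,1]$ we have $J(x)=x$ and $b_n=n$. Procedure 4.1 attains the optimal order $1/n$. The Pitman estimator is the midrange of the values $X_k-Y_k$. By Theorem 5.4, no procedure (1.1) is asymptotically equivalent to it.

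**6.3 Comparison of Some Error Distributions:**

Table I gives the order of $\omega_n$ as $n\to\infty$. Every distribution listed has the symmetry required in §2.3, so both parts of Theorem 4.2 apply.

For the cube, $B(u)=-\sum_i\log(1-|u_i|/2)$ near $0$. For the ball, $B(u)/|u|$ tends, as $u\to0$, to a limit lying between two positive numerical constants. In all cases, the Robbins–Monro procedure with optimal gain has error of order $\sqrt{d/n}$ in the straight line situation.

**TABLE I**

| Distribution of errors | Order of $\omega_n$ | Efficient procedure (1.1) |
|---|---|---|
| Density $\propto(1-\lvert v\rvert)_+^{p-1}$, $p>2$ | $n^{-1/2}$ | exists |
| Triangular ($p=2$) | $(n\log n)^{-1/2}$ | exists |
| Density $\propto(1-\lvert v\rvert)_+^{p-1}$, $1<p<2$ | $n^{-1/p}$ | does not exist |
| Uniform on $[-1,1]$ | $1/n$ | does not exist |
| Uniform on $[-1,1]^d$ | $\sqrt d/n$ | not treated for $d>1$ |
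| Uniform on the ball of radius $\sqrt d$ | $d/n$ | not treated for $d>1$ |

## REFERENCES

1. Abdelhamid, S.N. (1971): Transformation of Observations in Stochastic Approximation, Ph.D. Thesis, Michigan State University.
2. Anbar, D. (1973): On Optimal Estimation Methods Using Stochastic Approximation Procedures, Ann. Statist., 1, pp. 1175–1184.
3. Berwald, L. (1947): Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen, Acta Math., 79, pp. 17–37.
4. Borell, C. (1973): Complements of Lyapunov's Inequality, Math. Ann., 205, pp. 323–331.
5. Compton, S. and Valiant, G. (2025): Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation, arXiv:2502.05730.
6. Fabian, V. (1973): Asymptotically Efficient Stochastic Approximation; the RM Case, Ann. Statist., 1, pp. 486–495.
7. Feller, W. (1971): An Introduction to Probability Theory and Its Applications, Vol. II, Second Edition, Wiley.
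8. Girshick, M.A. and Savage, L.J. (1951): Bayes and Minimax Estimates for Quadratic Loss Functions, Proc. Second Berkeley Symp., pp. 53–73.
9. Gupta, S., Lee, J.C.H. and Price, E. (2023): High-Dimensional Location Estimation via Norm Concentration for Subgamma Vectors, arXiv:2302.02497.
10. Hjort, N.L. and Pollard, D. (1993): Asymptotics for Minimisers of Convex Processes, arXiv:1107.3806.
11. Ibragimov, I.A. and Has'minskii, R.Z. (1981): Statistical Estimation: Asymptotic Theory, Springer.
12. Le Cam, L. (1973): Convergence of Estimates under Dimensionality Restrictions, Ann. Statist., 1, pp. 38–53.
13. Lovász, L. and Vempala, S. (2007): The Geometry of Logconcave Functions and Sampling Algorithms, Random Structures Algorithms, 30, pp. 307–358.
14. Masreliez, C.J. (1975): Approximate Non-Gaussian Filtering with Linear State and Observation Relations, IEEE Trans. Automat. Control, 20, pp. 107–110.
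15. Polyak, B.T. and Tsypkin, Ya.Z. (1980): Optimal Pseudogradient Adaptation Algorithms, Automat. Remote Control, 41.
16. Prékopa, A. (1973): On Logarithmic Concave Measures and Functions, Acta Sci. Math. (Szeged), 34, pp. 335–343.
17. Robbins, H. and Monro, S. (1951): A Stochastic Approximation Method, Ann. Math. Statist., 22, pp. 400–407.
18. Robbins, H. and Siegmund, D. (1971): A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications, in Optimizing Methods in Statistics, Academic Press, pp. 233–257.
19. Villani, C. (2000): A Short Proof of the "Concavity of Entropy Power", IEEE Trans. Inform. Theory, 46, pp. 1695–1696.
20. Wang, Q. and Gao, C. (2026): Instance-Optimal Adaptive Location Estimation via Multiscale Mid-Summaries, arXiv:2609.20749.
21. Woodroofe, M. (1972): Maximum Likelihood Estimation of a Translation Parameter of a Truncated Distribution, Ann. Math. Statist., 43, pp. 113–122.
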